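# A short proof of asymptotic normality for the ultra-high-dimensional naïve Bayes test

Claude

*Autonomous unpublished manuscript*

**Abstract.** A naïve Bayes classifier is useful only if some predictor is related to the class label. An, Wang and Guo proposed a test of this for $p$ binary predictors and $n$ observations, and proved that its null distribution is asymptotically standard normal when $p/n^2\to\infty$. Their proof depends on a long exact calculation of the variance of the statistic. We replace that calculation with the additivity of cumulants and one Lipschitz inequality. The resulting proof is short and self-contained, and it requires only $p\to\infty$, which is also necessary.

**AMS 2000 subject classifications:** Primary 62H30; secondary 60F05.

**Keywords and phrases:** Binary Predictor, Central Limit Theorem, Cumulant, Hypothesis Testing, Naïve Bayes.

## 1. INTRODUCTION

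The naïve Bayes (NB) method is a common choice for classifying text and other data with many binary features. Before selecting individual features, one would like to know whether any of them is informative. For two classes, An, Wang and Guo [1] addressed this question with a bias-corrected and standardized sum of squared differences between class frequencies. Their main result, Theorem 2.3 of [1], gives this statistic a standard normal null limit.

The test belongs to a family of high-dimensional two-sample tests that includes those of Bai and Saranadasa [2] and Chen and Qin [4]. Those authors allow dependent coordinates and use martingale limit theory, and [4] needs no explicit relation between $p$ and $n$. Wang and Xu [7] cover arbitrary covariances through a universality theorem for quadratic forms. With independent coordinates, a classical central limit theorem can be applied across the coordinates instead. This is done in [1] with Lindeberg's condition, and by Park [6] with Lyapunov's condition for a related binomial problem.

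The only proof we know for the NB statistic itself is the one in [1]. Most of its length comes from keeping each squared difference together with its estimated bias, so that their joint moments must be calculated. Here we separate the two. The squared differences are squares of linear statistics, whose cumulants can be read off directly. The estimated bias and the estimated standard deviation depend on the same vector of sample variances, and one inequality controls both. These tools are classical, as is the device of replacing an estimated centering by its population value. Our contribution is the shorter argument that they yield.

Section 2 sets up the problem and states the theorem. Section 3 compares our argument with the earlier ones. The complete proof is in the Appendix and uses no result of [1].

## 2. METHODOLOGY

### 2.1 Model and notation

We observe $n$ independent copies $(Y_i,X_i)$ of a label and a predictor vector, with $Y_i\in\{0,1\}$ and $X_i=(X_{i1},\dots,X_{ip})^\top\in\{0,1\}^p$. As in [1], the two class probabilities are fixed and positive. The NB assumption says that the coordinates of $X_i$ are independent given $Y_i$. The null hypothesis is

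$$
H_0:\quad P(X_{ij}=1\mid Y_i=0)=P(X_{ij}=1\mid Y_i=1)=\alpha_j,\qquad 1\le j\le p. \tag{1}
$$

Both $p$ and the $\alpha_j$ may depend on $n$, and all limits are taken as $n\to\infty$.

Let $n_k$ be the size of class $k$. Write $\hat\alpha_{kj}$ for the mean of the $j$th predictor in class $k$, and $\hat\alpha_j$ for its mean in the whole sample. Put

$$
\Delta=\frac1{n_0}+\frac1{n_1},\qquad v_j=\alpha_j(1-\alpha_j),\qquad \hat v_j=\hat\alpha_j(1-\hat\alpha_j).
$$

The vectors with entries $v_j$ and $\hat v_j$ are denoted by $v$ and $\hat v$, and $\|\cdot\|$ is the Euclidean norm.

### 2.2 Decomposition of the test statistic

The statistic of [1] is $T_f=T_c/\widehat D_p$, where

$$
T_c=\sum_{j=1}^p\Big\{(\hat\alpha_{0j}-\hat\alpha_{1j})^2-\Delta\frac{n}{n-1}\hat v_j\Big\},
\qquad \widehat D_p=\sqrt2\,\Delta\|\hat v\|.
$$

We set $T_f=0$ if a class is empty or $\hat v=0$. The proof shows that this event has probability tending to zero. Off this event, let $Z_j=(\hat\alpha_{0j}-\hat\alpha_{1j})/\sqrt\Delta$. Cancelling $\Delta$, and adding and subtracting $\sum_j v_j$, gives

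$$
T_f=\frac{S-R}{\sqrt2\,\|\hat v\|},\qquad
S=\sum_{j=1}^p(Z_j^2-v_j),\qquad
R=\sum_{j=1}^p\Big(\frac{n}{n-1}\hat v_j-v_j\Big). \tag{2}
$$

### 2.3 Asymptotic null distribution

We shall see that $S$ is of order $\sqrt p$, whereas $R$ is at most of order $\sqrt{p/n}$. The dependence between them therefore never has to be examined, whatever the relative sizes of $p$ and $n$.

**Theorem 2.1.** *Suppose that (1) holds and that, for constants $\alpha_{\min}$ and $\alpha_{\max}$,*

$$
0<\alpha_{\min}\le\alpha_j\le\alpha_{\max}<1\qquad\text{for all } j. \tag{3}
$$

*If $p\to\infty$ as $n\to\infty$, then $T_f\to_d N(0,1)$.*

Appendix A contains the proof. Theorem 2.3 of [1] is the special case $p/n^2\to\infty$.

**Remark 1.** The condition $p\to\infty$ cannot be weakened. For $n\ge2$, the Cauchy–Schwarz inequality gives $T_c\ge-2\Delta\sum_j\hat v_j\ge-2\Delta\sqrt p\,\|\hat v\|$, so $T_f\ge-\sqrt{2p}$. If $p$ is bounded along a subsequence, then $T_f$ is bounded below along it and cannot have a standard normal limit.

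## 3. DISCUSSION

Our proof shares with [1] the plan of conditioning on the labels and summing over independent predictors. It removes three parts of that argument.

1. **The exact variance.** Appendices A and B of [1] compute $\operatorname{var}(T_c)$ from raw binomial moments. This includes splitting the mixed moment $E\{(\hat\alpha_{0j}-\hat\alpha_{1j})^2\hat v_j\}$ into five polynomials and evaluating each. Here the mixed moment does not occur, and identity (4) supplies everything needed about $Z_j$.
2. **The truncation argument.** Appendix C of [1] checks Lindeberg's condition by bounding the summands and making $\operatorname{var}(T_c)$ diverge, which is where $p/n^2\to\infty$ enters. Here the same identity (4) gives Lyapunov's condition.
3. **The expansion of the denominator.** In [1], each $\hat v_j^2$ is expanded as a quartic in the estimation error. Here the triangle inequality and the bound (6) suffice, and (6) also disposes of the bias correction.

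One could instead start from the general two-sample theory. Indeed, the analysis-of-variance identity shows that $T_c$ is $(n-2)/(n-1)$ times the Bai–Saranadasa statistic. However, [2] assumes that $p/n$ has a finite limit, while [4] and [7] treat a different bias correction and do not use $\widehat D_p$. That route needs a limit theorem for dependent quadratic forms, followed by a comparison of the statistics and a consistency proof for $\widehat D_p$.

The weaker growth condition also agrees with the published simulations. Fourteen of the eighteen designs in Table 1 of [1] have $p<n^2$, yet their empirical sizes all lie between 0.039 and 0.062 at nominal level 0.05. Our argument does rely on the NB independence assumption, and it does not replace [4] or [7] when predictors are correlated.

## APPENDIX A. PROOF OF THEOREM 2.1

Besides Markov's inequality and Slutsky's lemma, we use two textbook facts.

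* *Lyapunov's theorem* [3, Theorem 27.3]. For each $n$, let $W_1,\dots,W_p$ be independent and centered, with $s^2=\sum_jEW_j^2>0$. If $s^{-3}\sum_jE|W_j|^3\to0$, then $s^{-1}\sum_jW_j\to_dN(0,1)$.
* *Cumulants* [5, Chapter 2]. For bounded $U$, the cumulant $\kappa_r(U)$ is the $r$th derivative of $\log Ee^{tU}$ at $t=0$. Hence it is additive over independent summands, and $\kappa_r(aU)=a^r\kappa_r(U)$. The first $r$ moments and the first $r$ cumulants are fixed polynomials in each other. In particular, $\kappa_1$ is the mean, $\kappa_2$ is the variance, and $EU^4=3\kappa_2^2+\kappa_4$ when $EU=0$.

Under (1), the $X_{ij}$ are independent Bernoulli$(\alpha_j)$ variables, independent of the labels. We may take the labels from one infinite i.i.d. sequence, and then $\Delta\to0$ almost surely. We condition on any label sequence with this property. Conditional convergence is enough, since dominated convergence then applies to $P(T_f\le x\mid Y_1,Y_2,\dots)$. By (3), $\|v\|^2\ge cp$ with $c=\alpha_{\min}^2(1-\alpha_{\max})^2>0$.

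**First step: $S$ is asymptotically normal.** Write $Z_j=\sum_ia_iX_{ij}$, where $a_i=(-1)^k/(n_k\sqrt\Delta)$ if $Y_i=k$. These weights satisfy $\sum_ia_i=0$, $\sum_ia_i^2=1$ and $|a_i|\le\sqrt\Delta$. By independence,

$$
\kappa_r(Z_j)=\kappa_r(X_{1j})\sum_{i=1}^na_i^r. \tag{4}
$$

Thus $EZ_j=0$ and $EZ_j^2=v_j$. For fixed $r\ge3$, the factor $\kappa_r(X_{1j})$ is bounded, being a polynomial in $\alpha_j\in[0,1]$, while $|\sum_ia_i^r|\le\Delta^{(r-2)/2}\to0$. So $\kappa_r(Z_j)\to0$, and hence $EZ_j^4=3v_j^2+o(1)$ and $EZ_j^6=O(1)$, all uniformly in $j$.

The summands of $S$ are independent and centered, and $|Z_j^2-v_j|^3\le Z_j^6+1$. Therefore

$$
\operatorname{var}(S)=2\|v\|^2+o(p),\qquad \sum_{j=1}^pE|Z_j^2-v_j|^3=O(p).
$$

Since $\|v\|^2\ge cp$, we have $\operatorname{var}(S)/(2\|v\|^2)\to1$, and the ratio in Lyapunov's theorem is $O(p^{-1/2})\to0$. It follows that

$$
\frac{S}{\sqrt2\,\|v\|}\to_dN(0,1). \tag{5}
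$$

**Second step: the error in $\hat v$ is negligible.** The function $x(1-x)$ is 1-Lipschitz on $[0,1]$, and $\hat\alpha_j$ has mean $\alpha_j$ and variance $v_j/n$. Hence

$$
E\|\hat v-v\|^2\le\sum_{j=1}^pE(\hat\alpha_j-\alpha_j)^2\le\frac pn=o(\|v\|^2). \tag{6}
$$

Also $E\hat v_j=\alpha_j-\alpha_j^2-v_j/n=(n-1)v_j/n$, so the independent summands of $R$ are centered. For $n\ge2$, this gives

$$
ER^2=\Big(\frac n{n-1}\Big)^2\sum_{j=1}^p\operatorname{var}(\hat v_j)\le4E\|\hat v-v\|^2=o(\|v\|^2).
$$

By Markov's inequality and $\big|\|\hat v\|-\|v\|\big|\le\|\hat v-v\|$, we obtain $R/\|v\|\to0$ and $\|\hat v\|/\|v\|\to1$ in probability. In particular $P(\hat v=0)\to0$. Slutsky's lemma, applied to (2) and (5), now gives $T_f\to_dN(0,1)$. ∎
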